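\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{gallery}[theorem]{Gallery of Notations}

\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\pt}{\partial}
\newcommand{\loc}{\mathrm{loc}}

\title{A Short Proof of Boundary Stabilization for\\
Vlasov--Fokker--Planck Equations with a Small Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stabilization theorem of Herty, Jin and Zhu for
the linear Vlasov--Fokker--Planck equation on an interval. The feedback is a
convex combination of specular reflection and periodic transmission, and the
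electric field is small in Lipschitz norm and vanishes at both ends. Our
Lyapunov function is a sum of three squares, each estimated by the same energy
inequality. For weak solutions of zero mass that are continuous in time with
values in $H^1$, it gives exponential decay in a weighted norm, uniformly in the
Knudsen number $0<\e\le1$ and in the feedback parameter. The solution-dependent
hypothesis of the original theorem is not needed. As in that theorem, the
existence of the solution is assumed.
\end{abstract}

\noindent\textbf{Keywords.} Feedback stabilization, Vlasov--Fokker--Planck
equation, hypocoercivity, Lyapunov function.

\section{Introduction.}

This paper concerns the damping of perturbations of a kinetic equation by
feedback at the boundary. The model is the linear Vlasov--Fokker--Planck (VFP)
equation in diffusive scaling, and the aim is a decay rate that does not depend
on the Knudsen number $\e$. Collisions act on the velocity alone, so decay in
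space has to come from their interaction with transport.

Herty, Jin and Zhu \cite[Theorems 2.4 and 2.5]{HJZ} obtained such a rate with a
functional going back to Hwang and Jang \cite{HJ}, which contains the product of
the flux and the density gradient. They combine a microscopic estimate with an
estimate for the moment equations. The product leaves a boundary term of no
definite sign. Its treatment leads to four boundary functionals, to a hypothesis
on a quotient $C_B(t)$ formed from the traces of the unknown solution, and to a
distinction of two cases. We know of no other proof of their result. For Maxwell
boundary conditions, decay in $L^2$ is proved with macroscopic correctors in
\cite{BCMT,CM}, uniformly in $\e$ in \cite{BCMT}; see \cite{DFZ} for sharp rates
under specular reflection.

Our proof uses no moment equation beyond conservation of mass. It rests on the
observation that the $x$-derivative and the $v$-derivative of a solution obey
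\emph{the same} dissipative feedback law. Hence so does every combination $w$ of
the two, and the square of its norm can be added to the energy without creating
a boundary term that has to be estimated. We choose the coefficients so that $w$
is damped and contains no $v$-derivative at time zero.

The ingredients have a history. Quadratic forms in the two derivatives are the
basis of Villani's $H^1$ hypocoercivity \cite{V}; see also Baudoin \cite{B}.
Coefficients that vanish at time zero were used by H\'erau \cite{H}, and
coefficients given by an ordinary differential equation appear, in the whole
space, in \cite[Section 2.1]{PR}. The feedback law for the $x$-derivative is
\cite[Lemma 3.7]{HJZ}, and the law for the $v$-derivative occurs in passing in
its proof. We prove both again. The sign of the boundary flux comes from the
convexity argument of Darroz\`es and Guiraud \cite{DG}. For weak solutions we use
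renormalization \cite{DL,M} and a cutoff near the grazing points
(compare \cite{HJV}). What we add is the choice of $w$ and its use to bypass the
moment estimate and the boundary analysis of \cite{HJZ}.

Section \ref{sec:problem} states the problem and the theorem. The proof is in
Sections \ref{sec:outline}--\ref{sec:lyap}, and for smooth solutions, the setting
of \cite[Lemma 3.7]{HJZ}, it ends there. Section \ref{sec:weak} justifies the
energy inequality for weak solutions, a step not carried out in \cite{HJZ}.

\begin{gallery}
Let $\Omega=[0,1]\times\R$ and $M(v)=(2\pi)^{-1/2}e^{-v^2/2}$, and let $\mu$ be
the probability measure $M\,dx\,dv$ on $\Omega$. The symbols $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$, where the adjoint of $\pt_v$ is
$\pt_v^*=v-\pt_v$. Function spaces written without $\mu$ refer to Lebesgue
measure, and ``local'' includes the ends $x=0,1$. We write $u_x,u_v$ for
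derivatives and $[u]=u|_{x=1}-u|_{x=0}$. For $g=f/M$, the norm used in \cite{HJZ}
is
\[
 \big\|f/\sqrt M\big\|_V^2=\|g\|^2+\|g_x\|^2 .
\]
We will use the Poincar\'e inequality
\begin{equation}\label{poincare}
 \|g\|^2\le\|g_v\|^2+\pi^{-2}\|g_x\|^2
 \qquad\text{if }\int g\,d\mu=0 .
\end{equation}
Indeed, with $\sigma=\int gM\,dv$ we have $\|g\|^2=\|g-\sigma\|^2+\|\sigma\|^2$.
The Gaussian Poincar\'e inequality gives $\|g-\sigma\|\le\|g_v\|$, and the one on
$[0,1]$ gives $\pi\|\sigma\|\le\|\sigma_x\|\le\|g_x\|$.

Finally, $\theta:\R\to[0,1]$ is a smooth even function, equal to $1$ on $[-1,1]$
and supported in $[-2,2]$.
\end{gallery}

\section{The linear VFP equation and the main result.}\label{sec:problem}

\subsection{Definition of the problem.}

As in \cite{HJZ}, the Knudsen number satisfies $0<\e\le1$, and the perturbation
$f(t,x,v)$ solves
\begin{equation}\label{VFP}
 \e\pt_tf+v\pt_xf-E(t,x)\pt_vf=\frac1\e\,\pt_v\Big(M\pt_v\frac fM\Big),
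 \qquad f(0)=f_0 .
\end{equation}
The feedback has a parameter $k\in[0,1]$, which may depend on $\e$. We need it
with both signs:
\begin{equation}\label{BC}\tag{$B_\pm$}
 \begin{cases}
 u(t,0,v)=\pm k\,u(t,0,-v)+(1-k)\,u(t,1,v),& v>0,\\
 u(t,1,v)=\pm k\,u(t,1,-v)+(1-k)\,u(t,0,v),& v<0.
 \end{cases}
\end{equation}
The condition imposed on $f$ is $(B_+)$. In the notation of \cite{HJZ}, this is
$k_{00}=k_{11}=k$ and $k_{01}=k_{10}=1-k$.

\begin{definition}\label{def:weak}
A \emph{weak solution} is a function $f\in C^0([0,\infty);H^1(\Omega))$ that
satisfies \eqref{VFP} in distributions and whose traces satisfy $(B_+)$.
\end{definition}

Consider the linear equation
\begin{equation}\label{lin}
 Pu=S-\frac1\e\pt_v^*(Eu+R),\qquad
 P=\pt_t+\frac v\e\pt_x+\frac1{\e^2}\pt_v^*\pt_v .
\end{equation}
Equation \eqref{VFP} says that $g=f/M$ solves \eqref{lin} with $R=S=0$. Since $M$
is even, $g$ satisfies $(B_+)$.

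Condition \eqref{BC} makes sense for every solution of \eqref{lin} with $E$
bounded and $u,R,S\in L^2_\loc$. Dividing the equation by $v$ shows that
$x\mapsto\iint u\psi\,dt\,dv$ belongs to $H^1(0,1)$ for each test function
$\psi(t,v)$ supported in $\{t>0,\ v\ne0\}$. Thus $u$ has traces at $x=0,1$ as
distributions on that set, and we read \eqref{BC} in this sense.

\subsection{Theoretical results.}

\begin{condition}\label{ass:E}
The field $E$ is measurable and Lipschitz in $x$, with
\[
 |E|,\ |E_x|\le\delta:=\tfrac1{32},\qquad E(t,0)=E(t,1)=0 .
\]
\end{condition}

\begin{condition}\label{ass:f}
The initial datum satisfies $\|f_0/\sqrt M\|_V<\infty$ and
$\int_\Omega f_0\,dx\,dv=0$.
\end{condition}

\begin{theorem}\label{thm}
Let $0<\e\le1$ and $0\le k\le1$. Under Assumptions \ref{ass:E} and \ref{ass:f},
every weak solution in the sense of Definition \ref{def:weak} satisfies
\begin{equation}\label{decay}
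 \Big\|\frac{f(t)}{\sqrt M}\Big\|_V^2
 \le\frac54\,\Big\|\frac{f_0}{\sqrt M}\Big\|_V^2\,e^{-t/20},\qquad t\ge0 .
\end{equation}
\end{theorem}

We add four remarks on the scope of the theorem.
\begin{itemize}
\item It contains Theorems 2.4 and 2.5 of \cite{HJZ}. There the field vanishes at
the ends and $|E|,|E_x|\le C_E/2\le\lambda C_s/16$, with $\lambda=\frac14$ and
$0<C_s\le1$, so Assumption \ref{ass:E} holds. The conclusion there, which is
empty if $\|f_0/\sqrt M\|_V=\infty$, is \eqref{decay} with $e^{-2\xi t}$ in place
of $e^{-t/20}$, where
\[
 \xi=\min\Big\{\frac{\lambda-C_E-4a}{\e^2},\,
 \frac{a(3C_s-2C_E)-4C_E}{8}\Big\},\qquad 0<a<\frac{\lambda-C_E}4 .
\]
For every admissible choice of the constants,
$2\xi\le\frac34a<\frac3{64}<\frac1{20}$.

\item The conditions of \cite{HJZ} on $C_B(t)$, $\pt_x^2E$ and $\pt_x^3E$ are not
used.

\item The constants depend on neither $\e$ nor $k$. For a fixed datum,
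\eqref{decay} therefore passes by lower semicontinuity to any distributional
limit of $f(t)$ as $\e\to0$. We do not study the limiting equation or its
boundary layers.

\item As in \cite{HJZ}, the existence of a solution with $H^1$ regularity is a
hypothesis. It should not be taken for granted: for related boundary conditions,
solutions are in general only H\"older continuous at the grazing points
$(0,0)$ and $(1,0)$ \cite{HJV,KW}.
\end{itemize}

\section{Proof of the main result.}

Throughout this section the hypotheses of Theorem \ref{thm} hold, and $g=f/M$.

\subsection{Outline of the proof.}\label{sec:outline}

Define
\begin{equation}\label{w}
 w=\alpha\,g_x+\beta\,\e g_v,\qquad
 \alpha=\frac{1+e^{-2t}}2,\qquad \beta=\frac{1-e^{-2t}}2,
\end{equation}
and take the Lyapunov function
\[
 H=\|g\|^2+\|g_x\|^2+\tfrac14\|w\|^2 .
\]
Clearly $\|f(t)/\sqrt M\|_V^2\le H(t)$. Since $w(0)=g_x(0)$, we also have
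$H(0)\le\frac54\|f_0/\sqrt M\|_V^2$. In Lemma \ref{lem:H} we prove
\begin{equation}\label{goal}
 H(t)+\frac1{20}\int_s^tH\,d\tau\le H(s),\qquad 0\le s\le t .
\end{equation}
This implies the theorem. Indeed, $H$ is then nonincreasing, so
$(1+\frac{t-s}{20})H(t)\le H(s)$. Dividing $[0,t]$ into $n$ equal parts and
letting $n\to\infty$ gives $H(t)\le e^{-t/20}H(0)$.

\subsection{The feedback law and the energy inequality.}\label{sec:energy}

\begin{lemma}\label{lem:bc}
Both $g_x$ and $g_v$ satisfy $(B_-)$. Hence so does $w$.
\end{lemma}

\begin{proof}
The functions $g$ and $Eg$ are continuous in $x\in[0,1]$ with values in
$L^2_\loc(dt\,dv)$, and $Eg$ vanishes at $x=0,1$. So the equation gives
\[
 g_x=-\frac1v\Big(\e\pt_t+\frac1\e\pt_v^*\pt_v\Big)g
 \qquad\text{at }x=0,1,\quad v\ne0 .
\]
The operator on the right, like $\pt_v$, is a differential operator in $(t,v)$
that anticommutes with the reflection $v\mapsto-v$. Applying such an operator to
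$(B_+)$ gives $(B_-)$.
\end{proof}

Suppose that the traces of $u$ are functions satisfying \eqref{BC}, with either
sign. If $\Phi$ is even and convex, then Jensen's inequality, applied to the two
lines of \eqref{BC}, gives
\begin{equation}\label{jensen}
 \Phi(u(0,v))+\Phi(u(1,-v))\le\Phi(u(0,-v))+\Phi(u(1,v)),\qquad v>0 .
\end{equation}
In other words, the flux $v[\Phi(u)]$ has a nonnegative integral against every
even weight $\chi(v)\ge0$. Under $(B_+)$, relation \eqref{jensen} also holds for
$\Phi(y)=y$, with equality. Thus the corresponding integral of $v[u]$ is zero.

\begin{lemma}\label{lem:energy}
Let $u$ solve \eqref{lin} on $(0,T)\times\Omega$ with $(B_+)$ or $(B_-)$. Assume
that
\[
 u\in C^0([0,T];L^2_\loc),\quad Mu\in L^2((0,T)\times\Omega),\quad
 \|u(0)\|<\infty,\quad R,S\in L^2(dt\,d\mu).
\]
Then $\|u(t)\|$ is bounded, $u_v\in L^2(dt\,d\mu)$, and
\begin{equation}\label{energy}
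 \frac d{dt}\|u\|^2+\frac1{\e^2}\|u_v\|^2\le\|Eu+R\|^2+2\langle S,u\rangle
\end{equation}
holds in integrated form on every interval $[s,t]\subset[0,T]$.
\end{lemma}

\begin{proof}[Proof for smooth $u$]
Suppose that $u$ is smooth and that it and its derivatives grow at most
polynomially in $v$. Multiplying \eqref{lin} by $2u$ and integrating gives
\[
 \frac d{dt}\|u\|^2+\frac2{\e^2}\|u_v\|^2+\frac1\e\int_\R v[u^2]M\,dv
 =2\langle S,u\rangle-\frac2\e\langle Eu+R,u_v\rangle .
\]
The flux is nonnegative by \eqref{jensen}, and the last term is at most
$\|Eu+R\|^2+\e^{-2}\|u_v\|^2$. The general case is proved in Section
\ref{sec:weak}.
\end{proof}

\subsection{Estimate on the Lyapunov function.}\label{sec:lyap}

\begin{lemma}\label{lem:H}
The function $H$ is finite and satisfies \eqref{goal}.
\end{lemma}

\begin{proof}
Put $z=g_v/\e$. Differentiate the equation for $g$ in $x$ and in $v$, using
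$\pt_v\pt_v^*=\pt_v^*\pt_v+1$. Then combine the results as in \eqref{w}, using
$\beta'=-\alpha'=\alpha-\beta$. We obtain \eqref{lin} with the following data:
\[
 \begin{array}{c|c|c}
 u & R & S\\ \hline
 g & 0 & 0\\
 g_x & E_xg & 0\\
 \e g_v & 0 & -g_x-z-Eg\\
 w & \alpha E_xg & -w+(\e^2\alpha-\beta)z-\beta Eg
 \end{array}
\]
By Lemma \ref{lem:bc} we may apply Lemma \ref{lem:energy} to $g$, $g_x$ and $w$,
in this order. The first application gives $g,z\in L^2(dt\,d\mu)$ on bounded time
intervals, and the second gives the same for $g_x$ and hence for $w$. So each
application supplies the integrability needed for the next. Since
$0\le\beta\le\frac12\le\alpha\le1$ and $|\e^2\alpha-\beta|\le1$, we get, in
integrated form,
\begin{align*}
 \tfrac d{dt}\|g\|^2&\le-\|z\|^2+\delta^2\|g\|^2,\\
 \tfrac d{dt}\|g_x\|^2&\le2\delta^2\big(\|g\|^2+\|g_x\|^2\big),\\
 \tfrac d{dt}\|w\|^2&\le-2\|w\|^2+2\|z\|\|w\|+\delta\|g\|\|w\|
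   +2\delta^2\big(\|g\|^2+\|w\|^2\big).
\end{align*}
Add these with weights $1,1,\frac14$. As $\|z\|\|w\|\le\|z\|^2+\frac14\|w\|^2$ and
$\|g\|\|w\|\le H$, the result is
\begin{equation}\label{dH}
 \frac{dH}{dt}\le-\frac1{16}\big(8\|z\|^2+6\|w\|^2\big)
 +\Big(\frac\delta4+4\delta^2\Big)H .
\end{equation}

Next we check that the mass remains zero. Test the equation for $g$ with the even
function $\theta(rv)$. The flux vanishes, as noted after \eqref{jensen}, so
\[
 \frac d{dt}\int g\,\theta(rv)\,d\mu=-\frac r\e\int(z+Eg)\,\theta'(rv)\,d\mu .
\]
Integrating in time and letting $r\to0$ gives $\int g(t)\,d\mu=0$.

Now \eqref{poincare} yields $\|g\|^2\le\|z\|^2+\frac19\|g_x\|^2$. Moreover
$g_x=(w-\e^2\beta z)/\alpha$, so that
$\|g_x\|^2\le(\|z\|+2\|w\|)^2\le5(\|z\|^2+\|w\|^2)$. Therefore
\[
 H\le\|z\|^2+\tfrac{50}9\big(\|z\|^2+\|w\|^2\big)+\tfrac14\|w\|^2
 \le8\|z\|^2+6\|w\|^2 .
\]
With $\delta=\frac1{32}$, inequality \eqref{dH} gives
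$\frac{dH}{dt}\le-(\frac1{16}-\frac3{256})H\le-\frac1{20}H$.
\end{proof}

\subsection{The energy inequality for weak solutions.}\label{sec:weak}

We repeat the computation of Section \ref{sec:energy} with a cutoff, and with
$u^2$ replaced by a function of linear growth. The linear growth is what allows
us to remove the cutoff at the grazing points.

\begin{proof}[Proof of Lemma \ref{lem:energy} in general]
For $N>0$ define the even convex function $\Phi$ by $\Phi(0)=0$ and
$\Phi'(y)=\max\{-N,\min\{y,N\}\}$. Put $U=\Phi'(u)$ and $G=Eu+R$. Then
\[
 |U|\le N,\qquad U^2\le2\Phi(u)\le\min\{u^2,\,2N|u|\}.
\]
Write $P^*=-\pt_t-\frac v\e\pt_x+\e^{-2}\pt_v^*\pt_v$, and let $\iint$ denote
integration over $[s,t]\times\Omega$ with respect to $d\tau\,d\mu$.

\medskip\noindent\emph{Step 1: a localized inequality.}
Let $\chi\ge0$ be smooth with compact support in $[0,T]\times\Omega$. Suppose
that either
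\begin{itemize}
\item[(a)] $\chi$ vanishes near $x=0$ and $x=1$, or
\item[(b)] $\chi$ is independent of $x$, is even in $v$, and vanishes near $v=0$.
\end{itemize}
We claim that
\begin{equation}\label{local}
\begin{aligned}
 \int2\Phi(u)\chi\,d\mu\,\Big|_s^t+\frac1{\e^2}\iint U_v^2\chi
 \le{}&\iint\big(G^2\mathbf 1_{|u|\le N}+2SU\big)\chi\\
 &-2\iint\Big(\Phi(u)P^*\chi+\frac1\e GU\chi_v\Big).
\end{aligned}
\end{equation}
In this step we use only the equation $Pu=S-\e^{-1}\pt_v^*G$ with
$S,G\in L^2_\loc$, and not the form of $G$. By continuity in time we may assume
$0<s<t<T$.

Suppose first that $u_x\in L^2$ near the support of $\chi$. There
$(\pt_t-\e^{-2}\pt_v^2)u$ is locally in $L^2_{t,x}H^{-1}_v$. A cutoff and the
Fourier transform in $(t,v)$ show that, locally, $u\in L^2_{t,x}H^1_v$ and
$\pt_tu\in L^2_{t,x}H^{-1}_v$. We may therefore test the equation with $2U\chi$
and use the chain rule. The flux is zero in case (a), and nonnegative in case (b)
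by \eqref{jensen}. We obtain \eqref{local} from $u_vU_v=U_v^2$ and
\[
 -2\e^{-1}GU_v\le\e^{-2}U_v^2+G^2\mathbf 1_{|u|\le N}.
\]

In general we average in $x$. In case (a), replace each $q\in\{u,S,G\}$ by
$q^\eta=\eta^{-1}\int_0^\eta q(t,x-y,v)\,dy$. In case (b), first extend $u$
across the incoming boundary by
\[
 u(t,x,v)=\begin{cases}
 \pm k\,u(t,-x,-v)+(1-k)\,u(t,x+1,v),&-1<x<0,\ v>0,\\
 \pm k\,u(t,2-x,-v)+(1-k)\,u(t,x-1,v),&1<x<2,\ v<0.
 \end{cases}
\]
Extend $S$ in the same way, and $G$ with $\mp k$ in place of $\pm k$. The
equation holds in the new regions, because it is invariant under translations in
$x$ and because the reflection $(x,v)\mapsto(-x,-v)$ preserves $P$ and reverses
$\pt_v^*$. It also holds across the incoming boundary, where the traces from the
two sides agree by \eqref{BC}. Now set
\[
 q^\eta=\frac1\eta\int_0^\eta q(t,x-y\operatorname{sgn}v,v)\,dy .
\]
The formula for the extension shows that $u^\eta$ satisfies \eqref{BC}.

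In both cases, for small $\eta$, the triple $(u^\eta,S^\eta,G^\eta)$ solves the
equation near the support of $\chi$, and $u^\eta_x\in L^2$ there. So it satisfies
\eqref{local}. As $\eta\to0$, the triple converges to $(u,S,G)$ on that support,
in $L^2$ and, along a subsequence, almost everywhere. Also $u^\eta\to u$ in $L^2$
at each fixed time. The term containing $U_v^2$ is lower semicontinuous, the term
containing $\mathbf 1_{|u|\le N}$ is upper semicontinuous, and the other terms
converge. This proves \eqref{local}.

\medskip\noindent\emph{Step 2: removing the cutoff.}
For small $r>0$, inequality \eqref{local} holds for
\[
 \chi^r=\Big(\theta\big(re^{t/\e^2}v\big)-\theta(v/r)\Big)
 +\theta(v/r)\Big(1-\theta\big(x(1-x)/r^3\big)\Big),
\]
since the first summand is of type (b) and the second of type (a). We have
$0\le\chi^r\le1$, and $\chi^r\to1$ away from the grazing points as $r\to0$. The
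function $D^r=|P^*\chi^r|+|\chi^r_v|$ vanishes outside two sets:
\begin{itemize}
\item The set $\{|v|\le2r,\ x(1-x)\le2r^3\}$ has Lebesgue measure $O(r^4)$, and
$D^r=O(r^{-2})$ on it.
\item The set $\{e^{-T/\e^2}\le r|v|\le2\}$ has Lebesgue measure $O(r^{-1})$, and
$D^r=O(r)$ on it, because $-\pt_t+\e^{-2}v\pt_v$ annihilates
$\theta(re^{t/\e^2}v)$.
\end{itemize}
Thus, for fixed $\e$ and $T$, the functions $D^r$ are bounded in
$L^2(dt\,dx\,dv)$, and their supports eventually leave almost every point. The
last integral in \eqref{local} is bounded in absolute value by
$C_{N,\e}\iint(|u|+|R|)D^r$. Since $(|u|+|R|)M\in L^2(dt\,dx\,dv)$, this tends to
zero by the Cauchy--Schwarz inequality and dominated convergence.

Put $m_N(t)=\int2\Phi(u(t))\,d\mu$. Using Fatou's lemma and
$G^2\mathbf 1_{|u|\le N}\le(EU+R)^2$, we arrive at
\begin{equation}\label{trunc}
 m_N(t)+\frac1{\e^2}\int_s^t\|U_v\|^2d\tau
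 \le m_N(s)+\int_s^t\big(\|EU+R\|^2+2\langle S,U\rangle\big)\,d\tau .
\end{equation}

\medskip\noindent\emph{Step 3: removing the truncation.}
We have $\|U\|^2\le\min\{m_N,N^2\}$ and $m_N(0)\le\|u(0)\|^2$. Hence
\eqref{trunc} with $s=0$ and Gronwall's lemma bound $\sup_{[0,T]}m_N$ and
$\int_0^T\|U_v\|^2d\tau$ independently of $N$. As $N\to\infty$, $m_N(t)$ increases
to $\|u(t)\|^2$ for every $t$. So $\|u(t)\|$ is bounded, and in $L^2(dt\,d\mu)$ we
have $U\to u$ strongly and $U_v\to u_v$ weakly. Passing to the limit in
\eqref{trunc} gives the integrated form of \eqref{energy}.
\end{proof}

\section{Conclusion.}

The stabilization theorem of \cite{HJZ} follows from one energy inequality,
applied to $g$, $g_x$ and $w$, together with the Poincar\'e inequality. The
feedback enters only through parity in $v$, convexity and conservation of mass.
For a small field vanishing at the ends, weak $H^1$ solutions of zero mass obey
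the same decay estimate for all $k\in[0,1]$ and all $0<\e\le1$, with no
hypothesis on the size of their boundary values.

\end{document}
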